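# When can the averaging step be removed from viscosity approximation methods for quasi-nonexpansive mappings?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity methods for a demiclosed quasi-nonexpansive mapping on a Hilbert space normally average the mapping with the identity. We determine the fixed point sets for which this step is unnecessary. Fix a nonempty closed convex set $C$ and parameters $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The unaveraged method converges strongly for every such mapping with fixed point set $C$ in exactly two cases: the affine hull of $C$, taken without closure, is the whole space; or $C$ is a closed hyperplane and $\{\alpha_n\}$ satisfies an explicit nonresonance condition. For consistent split equality fixed point problems, we give a necessary and sufficient condition on the two fixed point sets and the two linear operators under which the unaveraged method converges strongly for all such mappings and all such parameters. All the mappings in our counterexamples are Lipschitz continuous and satisfy a global linear error bound.

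**MSC:** 47H09; 47J25

**Keywords:** Viscosity approximation methods; Quasi-nonexpansive mappings; Averaging; Affine hull; Split equality fixed point problems

## 1 Introduction

Let $H$ be a real Hilbert space, and let $T:H\to H$ have a nonempty fixed point set $\mathrm{Fix}(T)$. We say that $T$ is *quasi-nonexpansive* if $\|Tx-q\|\le\|x-q\|$ whenever $x\in H$ and $q\in\mathrm{Fix}(T)$. In this case $\mathrm{Fix}(T)$ is closed and convex. We say that $T$ is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

In [1], Halpern studied, for nonexpansive $T$, the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1.1}$$

Moudafi [2] replaced the anchor $u$ by $f(x_n)$, where $f$ is a contraction. We call a sequence $\{\alpha_n\}\subset(0,1)$ *admissible* if

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$.

For nonexpansive $T$, Wittmann [3] proved that (1.1) converges strongly if, in addition, $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Admissibility alone is not enough; see Suzuki [4].

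In [5], Maingé treated demiclosed quasi-nonexpansive mappings and all admissible parameters, after replacing $T$ by a proper convex combination of $I$ and $T$. Wongchan and Saejung [6] and Aoyama and Kohsaka [7] obtained extensions under strong quasi-nonexpansiveness assumptions. Yamada and Ogura [8] had studied a related method for quasi-shrinking mappings. In all these results, the mapping that is iterated makes definite progress towards its fixed point set whenever it moves a point by a definite amount.

In [9], Liu, Chen and Xiao considered the scheme

$$v_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n, \tag{1.2}$$

where $F$ is Lipschitz continuous and strongly monotone. Their argument gives strong convergence when $\liminf\beta_n(1-\beta_n)>0$. (The condition is printed with $\limsup$, but the derivation of their formula (3.8) uses $\liminf$.)

They applied this scheme to the split equality fixed point problem of Moudafi and Al-Shemas [10]:

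$$\text{find }x_1\in\mathrm{Fix}(T_1),\ x_2\in\mathrm{Fix}(T_2)\text{ with }A_1x_1=A_2x_2.$$

With $T=T_1\times T_2$ and $G=[A_1\ \ {-A_2}]$, their algorithm is

$$v_n=\beta_nx_n+(1-\beta_n)T(I-\lambda G^*G)x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n. \tag{1.3}$$

The operator $I-\lambda G^*G$ is already averaged, so (1.3) averages twice. This suggests the question of the present paper: *for which fixed point sets and which linear operators can one take $\beta_n=0$, with no further assumption on the mappings?*

For methods without a viscosity term, the size of the solution set has been known to matter since the work of Motzkin and Schoenberg [11] on reflections. A Fejér monotone sequence converges strongly if its target set has an interior point [12, Proposition 5.10]. It converges weakly if that set has dense affine hull; see [13, Corollary 2.6]. Codimension one is studied in [14]. These results do not apply to (1.2) or (1.3), whose perturbations are not summable. To our knowledge, no corresponding criterion has been given for viscosity methods.

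In Sect. 3 we answer the question for one mapping and for each admissible sequence separately. Averaging can be removed exactly when the affine hull of the fixed point set is $H$, apart from one exceptional case involving hyperplanes. An interior point is not needed, and a dense affine hull is not enough. In Sect. 4 we characterize the consistent split equality problems for which averaging can be removed for all admissible sequences. Section 5 contains applications. In particular, two fixed point sets that each require averaging may no longer require it once they are coupled.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $P_C$ for the metric projection onto $C$, and $\operatorname{aff}C$ for the affine hull of $C$. **Affine hulls, linear spans and ranges are always taken without closure.**

Throughout the paper, $\{\alpha_n\}$ is admissible, $F:H\to H$ is $L$-Lipschitz continuous and $\eta$-strongly monotone, and $f:H\to H$ is a $\theta$-contraction, where

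$$0<\mu<2\eta/L^2,\qquad 0\le\theta<\tau:=\mu\bigl(\eta-\tfrac12\mu L^2\bigr).$$

The operator $\mu F-f$ is then Lipschitz continuous and strongly monotone. Hence each nonempty closed convex set $\Omega$ contains a unique point $p=p_\Omega$ such that

$$\langle\mu F(p)-f(p),q-p\rangle\ge0,\quad\forall q\in\Omega. \tag{2.1}$$

The *Halpern case* is $f\equiv u$, $F=I$, $\mu=1$.

We use the following terminology.

1. A *window* is a finite interval $J$ of nonnegative integers with $\sum_{n\in J}\alpha_n\le2$.
2. A set $E$ of nonnegative integers is *sparse* if $\#(E\cap J)$ is bounded over all windows $J$. Finite sets, shifts of sparse sets and finite unions of sparse sets are sparse.
3. The sequence $\{\alpha_n\}$ is *nonresonant* if $\sum_{n\in J}(-1)^n\alpha_n\to0$ as $\min J\to\infty$, uniformly over windows $J$. Every nonincreasing admissible sequence is nonresonant. The sequence $\alpha_n=(2+(-1)^n)/(n+4)$ is admissible and resonant.
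4. A quasi-nonexpansive mapping $T$ is *regular* if it is Lipschitz continuous and $\|x-Tx\|\ge c\,d(x,\mathrm{Fix}(T))$ for some $c>0$ and all $x$. Regular mappings are demiclosed, since the distance to a closed convex set is weakly lower semicontinuous.

**Lemma 2.1** ([9, Lemma 2.2]) *We have $0<\tau\le\frac12$, and $I-\alpha\mu F$ is a $(1-\alpha\tau)$-contraction for each $\alpha\in(0,1)$.*

The next lemma combines the usual estimates for viscosity methods with a version of Xu's lemma [15] for windows.

**Lemma 2.2** *Let $\Omega$ be nonempty, closed and convex. Put $p=p_\Omega$ and $h=f(p)-\mu F(p)$. Suppose that $x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n$, and that the affine functions*

$$\Delta_n(q):=\|x_n-q\|^2-\|v_n-q\|^2$$

*are nonnegative on $\Omega$. Then the following hold:*

(a) *$\{x_n\}$ and $\{v_n\}$ are bounded, and $x_{n+1}-v_n=O(\alpha_n)$.*

(b) *For every bounded $D\subset\Omega$ there is $M$ such that $\sum_{n\in J}\Delta_n(q)\le M$ for all $q\in D$ and all windows $J$.*

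(c) *We have $x_n\to p$ provided that, over windows $J$,*

$$\limsup_{\min J\to\infty}\ \sum_{n\in J}\alpha_n\langle h,x_{n+1}-p\rangle\le0. \tag{2.2}$$

(d) *We have $x_n\to p$ provided that $\{n:\langle h,x_n-p\rangle>\varepsilon\}$ is sparse for every $\varepsilon>0$.*

*Proof* Put $c=\tau-\theta$. By Lemma 2.1,

$$\|x_{n+1}-p-\alpha_nh\|\le\alpha_n\theta\|x_n-p\|+(1-\alpha_n\tau)\|v_n-p\|\le(1-c\alpha_n)\|x_n-p\|. \tag{2.3}$$

Induction gives $\|x_n-p\|\le\max\{\|x_0-p\|,\|h\|/c\}$, and (a) follows. Consequently,

$$\Delta_n(q)=\|x_n-q\|^2-\|x_{n+1}-q\|^2+O(\alpha_n) \tag{2.4}$$

uniformly for $q$ in bounded subsets of $H$. Summing over a window proves (b).

For (c), put $a_n=\|x_n-p\|^2$ and $\sigma_n=\langle h,x_{n+1}-p\rangle$. By (2.3),

$$a_{n+1}\le(1-c\alpha_n)a_n+2\alpha_n\sigma_n.$$

Given $\varepsilon>0$, choose $N$ such that the sums in (2.2) are at most $\varepsilon$ when $\min J\ge N$. For such a window $J=[k,l)$, put $\pi_n=\prod_{n<j<l}(1-c\alpha_j)$. These numbers are positive and increase to $\pi_{l-1}=1$. Thus $\sum_J\pi_n\alpha_n\sigma_n$ is a convex combination of the sums of $\alpha_n\sigma_n$ over the final segments of $J$. Therefore

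$$a_l\le\exp\Bigl(-c\sum_{n\in J}\alpha_n\Bigr)a_k+2\varepsilon.$$

Divide $[N,\infty)$ into consecutive windows with $\sum_J\alpha_n\ge1$. Applying the last inequality to these windows and to their initial segments gives

$$\limsup_{n\to\infty}a_n\le2\varepsilon+\frac{2\varepsilon}{1-e^{-c}}.$$

This proves (c).

Under the assumption of (d), the set $\{n:\sigma_n>\varepsilon\}$ is sparse. Hence $\sum_J\alpha_n\sigma_n\le2\varepsilon+M_\varepsilon\max_J\alpha_n$, with $M_\varepsilon$ independent of $J$. This implies (2.2). □

In the rest of this section, $C\subset H$ is nonempty, closed and convex. We call a bounded sequence $\{e^j\}$ *flat for $C$* if

$$\sup_{q,q'\in D}\langle e^j,q-q'\rangle\to0$$

for every nonempty bounded $D\subset C$. Fix $q_0\in C$. It is enough to test the single set $D_0=C\cap(q_0+\mathbb B)$, because $C\cap(q_0+R\mathbb B)\subset q_0+R(D_0-q_0)$ for $R\ge1$.

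**Lemma 2.3**

(a) *If $\operatorname{aff}C=H$, then $r\mathbb B\subset D_0-D_0$ for some $r>0$, and every flat sequence converges strongly to $0$.*

(b) *If $\operatorname{aff}C\ne H$, there is a flat sequence of unit vectors.*

(c) *If $\operatorname{aff}C$ is dense, every flat sequence converges weakly to $0$.*

*Proof* The set $D_0-D_0$ is convex, symmetric and weakly compact. The union of its positive integer multiples is $\operatorname{span}(C-C)$. Thus (a) follows from Baire's theorem, and (c) follows from density and boundedness.

In case (b), choose $w^j\notin D_0-D_0$ with $w^j\to0$. Separation gives unit vectors $e^j$ with $\sup_{w\in D_0-D_0}\langle e^j,w\rangle\le\|w^j\|$. □

For our counterexamples we use the quantity

$$\Lambda_C(y,z)=\inf_{q\in C}\bigl(\|y-q\|^2-\|z-q\|^2\bigr).$$

It satisfies

$$\Lambda_C(y,z)\ge\Lambda_C(y,a)+\Lambda_C(a,z). \tag{2.5}$$

**Lemma 2.4**

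(a) *Let $\delta=d(m,C)$, $\|a-m\|\le\delta/4$ and $s\in[0,1]$. Then*

$$\Lambda_C\bigl(a,\ a-s(m-P_Cm)\bigr)\ge s\delta^2/2.$$

(b) *Let $0\in C$, let $\{e^j\}$ be flat, and put $\tilde e^j=e^j-P_Ce^j$. Then $\tilde e^j-e^j\to0$, and every bounded sequence $\{y^j\}$ satisfies*

$$\Lambda_C(y^j,y^j-\tilde e^j)=2\langle y^j,e^j\rangle-\|e^j\|^2+o(1).$$

*Proof* We use the identity $\Lambda_C(y,y-d)=2\inf_{q\in C}\langle d,y-q\rangle-\|d\|^2$.

In (a), we have $\langle m-P_Cm,a-q\rangle\ge3\delta^2/4$ for $q\in C$. This gives the lower bound $3s\delta^2/2-s^2\delta^2\ge s\delta^2/2$.

In (b), the points $P_Ce^j$ form a bounded subset of $C$. Hence $\|P_Ce^j\|^2\le\langle e^j,P_Ce^j\rangle\to0$. It follows that $\sup_{q\in C}\langle\tilde e^j,q\rangle=\langle\tilde e^j,P_Ce^j\rangle\to0$, which proves the assertion. □

**Lemma 2.5**

(a) *Let $X\subset H$ be nonempty and bounded, and let $X_r=\{x:d(x,X)<r\}$, where $r>0$. Suppose that $\Phi:X_r\to H$ is Lipschitz continuous, that $\Lambda_C(x,\Phi x)\ge0$ on $X_r$, and that $\inf_{X_r}\|x-\Phi x\|>0$. Then there is a regular mapping $T$ with $\mathrm{Fix}(T)=C$ and $T=\Phi$ on $X$.*

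(b) *Let $\{y_n\}$ be bounded, and suppose that*

$$\Lambda_C(y_n,z_n)\ge0\ \text{ for all }n,\qquad\inf_n\|y_n-z_n\|>0,\qquad\inf_{n\ne k}\|y_n-y_k\|>0.$$

*Then there is a regular mapping $T$ with $\mathrm{Fix}(T)=C$ and $Ty_n=z_n$ for all $n$.*

*Proof* (a) Put $\varphi(x)=\max\{0,1-d(x,X)/r\}$. Define $T=\varphi\Phi+(1-\varphi)P_C$ on $X_r$, and $T=P_C$ elsewhere. Since $\Phi-P_C$ is bounded and Lipschitz continuous on $X_r$, the mapping $T$ is Lipschitz continuous. Convexity gives $\|Tx-q\|\le\|x-q\|$ for $q\in C$. In particular, $C\subset\mathrm{Fix}(T)$.

On the bounded set $X_r$, the inequality $\|\Phi x-P_Cx\|\le\|x-P_Cx\|$ gives

$$\langle x-\Phi x,x-P_Cx\rangle\ge\tfrac12\|x-\Phi x\|^2\ge c\,d(x,C)^2$$

for some $c\in(0,1]$. Therefore $\langle x-Tx,x-P_Cx\rangle\ge c\,d(x,C)^2$ on $H$. This proves the error bound and the equality $\mathrm{Fix}(T)=C$.

(b) The half-space $\Pi_n=\{q:\|z_n-q\|\le\|y_n-q\|\}$ contains $C$. The mapping $\Phi_n=2P_{\Pi_n}-I$ is nonexpansive, fixes $C$, and sends $y_n$ to $z_n$.

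Choose $r>0$ with $4r$ smaller than both infima. Let $\Phi=\Phi_n$ on the open ball of radius $r$ about $y_n$. These balls are at least $2r$ apart and $\Phi$ is bounded, so $\Phi$ is Lipschitz continuous on their union. Moreover, $\|x-\Phi x\|\ge2r$ there. Now apply (a). □

The last lemma records the familiar obstruction caused by $-I$ on the real line; compare [4].

**Lemma 2.6** *If a real sequence with $\xi_{n+1}=\alpha_n-(1-\alpha_n)\xi_n$ converges, then $\{\alpha_n\}$ is nonresonant.*

*Proof* The limit must be $0$. Multiply $\alpha_n=\xi_{n+1}+\xi_n-\alpha_n\xi_n$ by $(-1)^n$ and sum over a window $J$. This gives $|\sum_J(-1)^n\alpha_n|\le4\sup_{n\ge\min J}|\xi_n|$. □

## 3 Viscosity approximation methods without averaging

**Theorem 3.1** *Let $T:H\to H$ be demiclosed and quasi-nonexpansive, and put $C=\mathrm{Fix}(T)$. Suppose that*

(i) $\operatorname{aff}C=H$;

(ii) *$\{\alpha_n\}$ is admissible;*

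(iii) *$\beta_n\in[0,1]$ and $\limsup_{n\to\infty}\beta_n<1$.*

*Then, for every $x_0\in H$, the sequence generated by (1.2) converges strongly to $p_C$. In particular, one may take $\beta_n=0$ for all $n$.*

*Proof* Apply Lemma 2.2 with $\Omega=C$, and put $d_n=x_n-v_n=(1-\beta_n)(x_n-Tx_n)$.

*Step 1. The sums $\sum_{n\in J}\|d_n\|^2$ are bounded over all windows.*

For $q,q'\in C$,

$$2|\langle d_n,q-q'\rangle|=|\Delta_n(q')-\Delta_n(q)|\le\Delta_n(q)+\Delta_n(q').$$

By Lemmas 2.2(b) and 2.3(a), there are $M,r>0$ such that $\sum_J|\langle d_n,w\rangle|\le M$ for all $w\in r\mathbb B$ and all windows $J$. Thus $\|\sum_J\pm d_n\|\le M/r$ for every choice of signs. Averaging the squares over all choices, as in Orlicz's theorem [16], gives $\sum_J\|d_n\|^2\le M^2/r^2$.

*Step 2. $x_n\to p$.*

Let $\varepsilon>0$. There is $\delta>0$ such that $\|x_n-Tx_n\|<\delta$ implies $\langle h,x_n-p\rangle\le\varepsilon$. Otherwise, boundedness and demiclosedness would give a point $x\in C$ with $\langle h,x-p\rangle\ge\varepsilon$, contrary to (2.1).

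By Step 1 and (iii), the set $\{n:\|x_n-Tx_n\|\ge\delta\}$ is sparse. Lemma 2.2(d) completes the proof. □

**Theorem 3.2** *Let $C\subset H$ be nonempty, closed and convex, and fix an admissible sequence $\{\alpha_n\}$. Then the following are equivalent:*

(a) *For every demiclosed quasi-nonexpansive $T$ with $\mathrm{Fix}(T)=C$, all $f,F,\mu$ as in Sect. 2 and every $x_0$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)Tx_n$$

*converges strongly to $p_C$.*

(b) *For every regular $T$ with $\mathrm{Fix}(T)=C$ and all $u,x_0$, the sequence (1.1) converges strongly.*

(c) *Either $\operatorname{aff}C=H$, or $C$ is a closed hyperplane and $\{\alpha_n\}$ is nonresonant.*

*Proof* Clearly (a) implies (b).

**(c) implies (a).** By Theorem 3.1, we may assume that $C=\{x:\langle x-p,e\rangle=0\}$, where $p=p_C$ and $\|e\|=1$, and that $\{\alpha_n\}$ is nonresonant. Use Lemma 2.2 with $v_n=Tx_n$. By (2.1), $h$ is a multiple of $e$. Put

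$$\xi_n=\langle x_n-p,e\rangle,\qquad t_n=\langle Tx_n-p,e\rangle.$$

The affine function $\Delta_n$ is nonnegative on the hyperplane $C$, so it is constant there. Hence

$$x_n-Tx_n=(\xi_n-t_n)e,\qquad\Delta_n(p)=\xi_n^2-t_n^2\ge0,\qquad\xi_{n+1}=t_n+O(\alpha_n).$$

Fix $\varepsilon>0$. By boundedness and demiclosedness, there is $\delta>0$ such that $|\xi_n|\ge\varepsilon$ implies $|\xi_n-t_n|\ge\delta$. For these $n$ we have $|\xi_n+t_n|\le\Delta_n(p)/\delta$.

The function $\psi(s)=\operatorname{sgn}(s)\max\{|s|-\varepsilon,0\}$ is odd and nonexpansive. If $|\xi_n|<\varepsilon$, then $\psi(\xi_n)=\psi(t_n)=0$. Therefore, for all $n$,

$$|\psi(\xi_{n+1})+\psi(\xi_n)|\le\Delta_n(p)/\delta+O(\alpha_n).$$

By Lemma 2.2(b), the bounded sequence $s_n=(-1)^n\psi(\xi_{n+1})$ has uniformly bounded variation on windows. Summation by parts and nonresonance give

$$\sum_{n\in J}\alpha_n\psi(\xi_{n+1})=\sum_{n\in J}(-1)^n\alpha_ns_n\to0\quad\text{as }\min J\to\infty.$$

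Since $|s-\psi(s)|\le\varepsilon$, we obtain $\limsup|\sum_J\alpha_n\xi_{n+1}|\le2\varepsilon$. As $\varepsilon$ is arbitrary, (2.2) holds, and $x_n\to p$.

**(b) implies (c).** Suppose that (c) fails. There are three cases. Statement (b) is invariant under translations of $C$.

*Case 1: $C$ is a closed hyperplane and $\{\alpha_n\}$ is resonant.*

Assume that $C=e^\perp$ with $e\ne0$. Take $T=2P_C-I$, $u=e$ and $x_0=0$. Then $T$ is regular and $x_n=\xi_ne$, with $\xi_n$ as in Lemma 2.6. Thus $\{x_n\}$ diverges.

*Case 2: $C$ is a proper subset of a closed hyperplane $\Pi$.*

Choose $m\in\Pi\setminus C$, and translate so that $P_Cm=0$. Put $\nu=m/\|m\|$, and let $e$ be a unit normal of $\Pi$. Then $\nu\perp e$, and every $q\in C$ satisfies $\langle q,\nu\rangle\le0$ and $\langle q,e\rangle=0$.

Write $x=x'+a\nu+be$ with $x'\perp\nu,e$, and put $r=\sqrt{a^2+b^2}$. For $b\ne0$, define

$$a_*=\min\{a,r/2\},\qquad\Phi x=x'+a_*\nu-\operatorname{sgn}(b)\sqrt{r^2-a_*^2}\;e.$$

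We have $\|\Phi x\|=\|x\|$ and $\langle\Phi x-x,q\rangle\ge0$ for $q\in C$. Hence $\Lambda_C(x,\Phi x)\ge0$. Since $r^2-a_*^2\ge b^2$, we also have $\|x-\Phi x\|\ge2|b|$, and $\Phi$ is Lipschitz continuous on bounded sets on which $|b|$ is bounded away from $0$.

Put $c=\frac{\sqrt3}{2}(1-\sup_n\alpha_n)>0$ and

$$X=\{a\nu+be:\ 1\le r\le2,\ a\ge r/2,\ |b|\ge c\}.$$

Lemma 2.5(a), applied on $X_{c/2}$, gives a regular $T$ with $\mathrm{Fix}(T)=C$ and $T=\Phi$ on $X$. Take $u=2\nu$ and $x_0=(\nu+\sqrt3e)/2\in X$.

If $x_n\in X$, then

$$x_{n+1}=2\alpha_n\nu+(1-\alpha_n)\|x_n\|w,\qquad w=(\nu\pm\sqrt3e)/2,$$

where the sign is opposite to that of $\langle x_n,e\rangle$. This point lies in the convex sector $a\ge r/2$ and has norm at most $2$. It also satisfies $\langle x_{n+1},w\rangle\ge1$ and $|\langle x_{n+1},e\rangle|\ge c$. So $x_{n+1}\in X$.

Thus $\langle x_n,e\rangle$ alternates in sign and has modulus at least $c$. The sequence $\{x_n\}$ diverges.

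*Case 3: $\operatorname{aff}C$ is dense and different from $H$.*

Assume that $0\in C$, and choose $m\notin C$. Put

$$\delta=d(m,C),\quad\gamma_n=\frac{\alpha_n}{1-\alpha_n},\quad\bar\gamma=\sup_n\gamma_n,\quad g=\frac{m-P_Cm}{\bar\gamma},\quad u=m+g.$$

Choose $b>0$ with $(3+\bar\gamma)b^2<\delta^2/(2\bar\gamma)$. By Lemma 2.3, there is a flat sequence with $\|e^j\|=b$ and $e^j\rightharpoonup0$.

We construct the orbit first and the mapping afterwards. Each $x_n$ will be accompanied by a point $a_n$ such that

$$\|a_n-m\|<\delta/4,\qquad\Lambda_C(x_n,a_n)>(1-\gamma_n)b^2. \tag{3.1}$$

All limits below are taken as $j\to\infty$ with $n$ fixed. By Lemma 2.4(b), for any fixed $\bar x$,

$$x^j=\bar x+e^j+o(1)\quad\Longrightarrow\quad x^j-\tilde e^j\to\bar x\ \text{ and }\ \Lambda_C(x^j,x^j-\tilde e^j)\to b^2. \tag{3.2}$$

We can therefore start with $x_0=m+e^j$ and $a_0=x_0-\tilde e^j$ for a large $j$.

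Suppose that (3.1) holds, and write $\gamma=\gamma_n$. Apply Lemma 2.4(b) to the flat sequence $-(1+\gamma)e^j$ and the constant sequence $a_n-\gamma g$. We obtain points

$$z^j=a_n-\gamma g+(1+\gamma)e^j+o(1),\qquad\Lambda_C(a_n-\gamma g,z^j)\to-(1+\gamma)^2b^2.$$

By (2.5), (3.1) and Lemma 2.4(a),

$$\liminf_j\Lambda_C(x_n,z^j)\ge(1-\gamma)b^2+\frac{\gamma\delta^2}{2\bar\gamma}-(1+\gamma)^2b^2>0.$$

Moreover,

$$x^j:=\alpha_nu+(1-\alpha_n)z^j=m+(1-\alpha_n)(a_n-m)+e^j+o(1).$$

Take $z_n=z^j$, $x_{n+1}=x^j$ and $a_{n+1}=x^j-\tilde e^j$ with $j$ large. Then $\Lambda_C(x_n,z_n)\ge0$, and (3.2) gives (3.1) for $n+1$. Since $e^j\rightharpoonup0$, we can also require that $\|x_n-z_n\|\ge b/2$ and that $\|x_{n+1}-x_k\|\ge b/2$ for all $k\le n$.

The resulting sequence is bounded, because $\|z_n\|\le\|x_n\|$. Lemma 2.5(b) gives a regular $T$ with $\mathrm{Fix}(T)=C$ and $Tx_n=z_n$. The sequence $\{x_n\}$ satisfies (1.1) and has no strongly convergent subsequence. □

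## 4 Split equality fixed point problems

In this section we fix the following data:

1. real Hilbert spaces $H_1,H_2,H_3$, with $H=H_1\times H_2$;
2. bounded linear operators $A_i:H_i\to H_3$, with $Gx=A_1x_1-A_2x_2$;
3. closed convex sets $C_i\subset H_i$, with $C=C_1\times C_2$ and $\Gamma=C\cap\ker G\ne\emptyset$;
4. a number $\lambda>0$ with $\lambda\|G\|^2<2$, and the operator $U=I-\lambda G^*G$.

Expanding the square gives

$$\|Ux-q\|^2\le\|x-q\|^2-\lambda(2-\lambda\|G\|^2)\|Gx\|^2,\quad\forall q\in\ker G. \tag{4.1}$$

Define

$$Z=\operatorname{span}(C-C)+\operatorname{ran}G^*.$$

We call a bounded sequence $e^j=(e_1^j,e_2^j)$ *free* if it is flat for $C$ and $Ge^j\to0$. Flatness for $C$ is equivalent to flatness of each $\{e_i^j\}$ for $C_i$. We call an index $i\in\{1,2\}$ *damped* if $e_i^j\to0$ for every free sequence.

The free sequences are exactly the flat sequences of the weakly compact convex set $D_0+G^*(\mathbb B)$. Its affine hull is a translate of $Z$. By Lemma 2.3, both indices are damped if and only if $Z=H$, and free sequences are weakly null if $Z$ is dense.

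Our criterion consists of two conditions:

**(G1)** $Z$ is dense in $H$.

**(G2)** If $Gx=0$ and $x_i\in C_i$ for every damped index $i$, then $x\in C$.

Condition (G2) says that the constraints belonging to the undamped indices are redundant.

We need a finite form of the double limit property of Hilbert spaces. Its proof is the classical argument for triangular truncation; compare [17].

**Lemma 4.1** *For all $R,\varepsilon>0$ there is $N$ with the following property. There are no points $\xi_l,q_l\in R\mathbb B$, $1\le l\le3N$, such that*

$$\|\xi_k-q_l\|^2-\|\xi_{k'}-q_l\|^2\ge\varepsilon\quad\text{whenever }k<l<k'.$$

*Proof* Suppose that such points exist. In $H\times\mathbb R$, put $X_k=(\xi_k,\|\xi_k\|^2)$ and $Y_l=(-2q_l,1)$. Their norms are bounded by a number $R'$ depending only on $R$. We have $\langle X_k-X_{k'},Y_l\rangle\ge\varepsilon$ for $k<l<k'$.

Set $X_k=0$ for all other integers $k$, and put

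$$\zeta_l=\sum_{s=1}^N\frac{X_{l-s}-X_{l+s}}s.$$

The sums $\sum_{s=1}^N\sin(st)/s$ are bounded in modulus by an absolute constant $c_0$. Plancherel's theorem therefore gives $\sum_l\|\zeta_l\|^2\le12c_0^2NR'^2$.

For $N<l\le2N$, we have $\langle\zeta_l,Y_l\rangle\ge\varepsilon\log N$. Hence $\varepsilon^2\log^2N\le12c_0^2R'^4$, which fails for large $N$. □

We state the convergence theorem with an additional mapping $S$, for use in Sect. 5. The choice $S=I$ gives (1.3).

**Theorem 4.2** *Assume (G1) and (G2). Let $T_i:H_i\to H_i$ be demiclosed and quasi-nonexpansive with $\mathrm{Fix}(T_i)=C_i$, and put $T=T_1\times T_2$. Let $S:H\to H$ be firmly nonexpansive, with $\Omega=\Gamma\cap\mathrm{Fix}(S)\ne\emptyset$. Given $x_0\in H$, define*

$$\begin{aligned}y_n&=SUx_n,\\ v_n&=\beta_nx_n+(1-\beta_n)Ty_n,\\ x_{n+1}&=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n,\end{aligned} \tag{4.2}$$

*where $\{\alpha_n\}$ is admissible, $\beta_n\in[0,1]$ and $\limsup\beta_n<1$. Then $\{x_n\}$ converges strongly to $p_\Omega$.*

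*Proof* By convexity and quasi-nonexpansiveness,

$$\Delta_n(q)\ge(1-\beta_n)\bigl(\|x_n-q\|^2-\|y_n-q\|^2\bigr),\quad\forall q\in C. \tag{4.3}$$

Together with (4.1) and the firm nonexpansiveness of $S$, this gives

$$\Delta_n(q)\ge(1-\beta_n)\bigl(\lambda(2-\lambda\|G\|^2)\|Gx_n\|^2+\|Ux_n-y_n\|^2\bigr),\quad\forall q\in\Omega. \tag{4.4}$$

Thus Lemma 2.2 applies. Put $p=p_\Omega$, and choose $R\ge\max\{\|p\|+1,\sup_n\|x_n\|\}$. Let $Y$ be the separable closed subspace generated by $p$ and the points $x_n$. Set

$$D=C\cap R\mathbb B,\qquad\Omega_0=\Omega\cap Y\cap R\mathbb B.$$

Take a dense sequence $\{r_i\}_{i\ge1}$ in $\Omega_0$, and put $\bar q=\sum_i2^{-i}r_i\in\Omega_0$. The functions $\Delta_n$ are affine, uniformly Lipschitz continuous and nonnegative on $\Omega_0$. Hence, along any sequence of indices on which $\Delta_n(\bar q)\to0$, we have $\Delta_n(q)\to0$ for all $q\in\Omega_0$.

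*Claim. Suppose that $n_j\to\infty$, that $x_{n_j}\rightharpoonup w_0$, and that $\Delta_{n_j+k}(\bar q)\to0$ for every $k\in\mathbb Z$. Then $w_0\in\Omega$.*

We prove the claim in Steps 1–3.

*Step 1. A two-sided sequence of weak limits.*

After a diagonal extraction, we may assume that, for every $k\in\mathbb Z$,

$$x_{n_j+k}\rightharpoonup w_k,\qquad\sup_{q\in D}\Delta_{n_j+k}(q)\to s_k\ge0.$$

Fix $k$, and let $n=n_j+k$ with $j\to\infty$. By (4.4) and then (4.3),

$$Gx_n\to0,\qquad x_n-y_n\to0,\qquad\inf_{q\in D'}\Delta_n(q)\ge-o(1) \tag{4.5}$$

for every bounded $D'\subset C$. Also $Ux_n\rightharpoonup w_k$ and $Ux_n-SUx_n\to0$. Since nonexpansive mappings are demiclosed [12], we have $w_k\in\ker G\cap\mathrm{Fix}(S)$.

Pass to the limit in $\Delta_n(q)-\Delta_n(\bar q)=2\langle v_n-x_n,q-\bar q\rangle$. This gives

$$\langle w_{k+1}-w_k,q-\bar q\rangle\ge0\ \text{ for }q\in C,\quad\text{with equality for }q\in\Omega_0. \tag{4.6}$$

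Thus $k\mapsto\langle w_k,q-\bar q\rangle$ is bounded and monotone for each $q\in C$. Moreover, $w_k\perp\operatorname{ran}G^*$. By (G1), the sequence $w_k$ has weak limits $w_\pm$ as $k\to\pm\infty$. They lie in $\ker G\cap\mathrm{Fix}(S)\cap Y\cap R\mathbb B$.

*Step 2. $w_+$ and $w_-$ belong to $\Omega_0$.*

We first show that $s_k\to0$ as $|k|\to\infty$. Otherwise, there is $\varepsilon>0$ such that $s_k>2\varepsilon$ for infinitely many $k$. Take $N$ from Lemma 4.1, and choose such indices $k_1<\dots<k_{3N}$.

For large $j$, put $\xi_l=x_{n_j+k_l}$, and choose $q_l\in D$ with $\Delta_{n_j+k_l}(q_l)>2\varepsilon$. If $i<l<i'$, then (2.4) and (4.5) give

$$\|\xi_i-q_l\|^2-\|\xi_{i'}-q_l\|^2=\sum_{k_i\le k<k_{i'}}\Delta_{n_j+k}(q_l)+o(1)\ge2\varepsilon-o(1).$$

For large $j$ this contradicts Lemma 4.1. So $s_k\to0$.

The weak topology on $Y\cap R\mathbb B$ is metrizable. For each $k\ge1$, we can therefore choose $n(k)=n_{j(k)}+k$ with $j(k)$ so large that, as $k\to+\infty$,

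$$x_{n(k)}\rightharpoonup w_+,\qquad x_{n(k)}-y_{n(k)}\to0,$$

$$Gx_{n(k)}\to0,\qquad Gx_{n(k)+1}\to0,\qquad\sup_{q\in D}|\Delta_{n(k)}(q)|\to0.$$

Put $d^k=x_{n(k)}-v_{n(k)}$. Then $Gd^k\to0$, and

$$2\langle d^k,q-q'\rangle=\Delta_{n(k)}(q')-\Delta_{n(k)}(q)\to0$$

uniformly for $q,q'\in D$. Since $D\supset C\cap(p+\mathbb B)$, the sequence $\{d^k\}$ is free.

If $i$ is damped, then $d_i^k\to0$. As $\limsup\beta_n<1$, the $i$th component of $y_{n(k)}-Ty_{n(k)}$ tends to $0$. The demiclosedness of $T_i$ gives $(w_+)_i\in C_i$. By (G2), $w_+\in C$, and so $w_+\in\Omega_0$. The same argument with $k\to-\infty$ applies to $w_-$.

*Step 3. $w_0=w_+$.*

The equality in (4.6), for $q=w_+$ and $q=w_-$, shows that $\langle w_k,w_+-w_-\rangle$ is independent of $k$. Letting $k\to\pm\infty$ gives $w_+=w_-$.

Each monotone sequence $\langle w_k,q-\bar q\rangle$, $q\in C$, now has equal limits at both ends. It is therefore constant. Hence $w_0-w_+\perp Z$, and (G1) gives $w_0=w_+$. This proves the claim.

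*Step 4. $x_n\to p$.*

Let $\varepsilon>0$. There is $N$ such that

$$n\ge N\ \text{ and }\ \langle h,x_n-p\rangle>\varepsilon\quad\Longrightarrow\quad\max_{|k|\le N}\Delta_{n+k}(\bar q)>1/N.$$

Indeed, if this failed for every $N$, the claim would give $w_0\in\Omega$ with $\langle h,w_0-p\rangle\ge\varepsilon$, contrary to (2.1).

By Lemma 2.2(b), the set $\{n:\Delta_n(\bar q)>1/N\}$ is sparse. Finitely many of its shifts cover all but finitely many elements of $\{n:\langle h,x_n-p\rangle>\varepsilon\}$. The latter set is thus sparse, and Lemma 2.2(d) applies. □

**Theorem 4.3** *For the data fixed in this section, the following are equivalent:*

(a) *The sequence (1.3) converges strongly to $p_\Gamma$ for all demiclosed quasi-nonexpansive $T_i$ with $\mathrm{Fix}(T_i)=C_i$, all admissible $\{\alpha_n\}$, all $\beta_n\in[0,1]$ with $\limsup\beta_n<1$, all $f,F,\mu$ as in Sect. 2 and all $x_0$.*

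(b) *The sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(T_1\times T_2)Ux_n \tag{4.7}$$

*converges strongly for all regular $T_i$ with $\mathrm{Fix}(T_i)=C_i$, all admissible $\{\alpha_n\}$ and all $u,x_0$.*

(c) *Conditions (G1) and (G2) hold.*

*Proof* Theorem 4.2 shows that (c) implies (a), and (a) clearly implies (b). Suppose that (c) fails. After a translation by a point of $\Gamma$, we may assume that $0\in\Gamma$.

**Case 1: (G1) fails.** Choose a nonzero $e\perp Z$. Then $Ge=0$ and $e_i\perp C_i$. Let $Q_i$ be the orthogonal projection onto $\mathbb Re_i$, and put $T_i=P_{C_i}-Q_i$.

We have $P_{C_i}=P_{C_i}(I-Q_i)$, and the ranges of $P_{C_i}$ and $Q_i$ are orthogonal. It follows that $T_i$ is nonexpansive, fixes $C_i$, and satisfies $\|x-T_ix\|\ge d(x,C_i)$. Thus $T_i$ is regular with $\mathrm{Fix}(T_i)=C_i$.

On the line $\mathbb Re$, the mapping $(T_1\times T_2)U$ equals $-I$. Take $u=e$, $x_0=0$ and a resonant admissible sequence. By Lemma 2.6, the sequence (4.7) diverges.

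**Case 2: (G1) holds and (G2) fails.** We adapt Case 3 of Theorem 3.2. The additional difficulty is that the gain in Lemma 2.4(a) may be available in only one block, although both blocks have to move. We then use $U$ to transfer part of that gain to the other block.

*Step 1. Choice of the data.*

There is $m\in\ker G$ such that $O=\{i:m_i\notin C_i\}$ is nonempty and contains no damped index. By symmetry, assume that $1\in O$.

We choose a free sequence $\{e^j\}$ such that

$$\|e_i^j\|\to b_i\quad(i=1,2),\qquad\|A_1e_1^j\|\to\omega,\qquad b_i>0\ \text{ for }i\in O.$$

If $O=\{1\}$, this only requires passing to a subsequence. If $O=\{1,2\}$, take one such sequence for each index. Either one of them has both $b_1$ and $b_2$ positive, or their sum does.

If $O=\{1\}$ and $\omega=0$, we replace $e_2^j$ by $0$; the sequence remains free. We are then in one of three situations:

- (I) $O=\{1,2\}$;
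- (II) $O=\{1\}$ and $\omega>0$, so that $b_2>0$;
- (III) $O=\{1\}$ and $e_2^j=0$ for all $j$.

Call $i$ *active* if $b_i>0$. By (G1), $e^j\rightharpoonup0$. Put

$$g=m-P_Cm,\qquad u=m+g,\qquad\delta=\min_{i\in O}\|g_i\|,\qquad\rho=\delta/4.$$

Let $K=2b_2^2/(\lambda\omega^2)$ in situation (II), and $K=0$ otherwise. Rescaling $\{e^j\}$ does not change $K$. We may therefore assume that

$$16(1+K)b<\delta,\qquad\text{where }b=\max\{b_1,b_2\}. \tag{4.8}$$

Fix an integer $N\ge2K+2$, and set

$$\alpha_n=\frac1{n+N},\qquad\gamma_n=\frac{\alpha_n}{1-\alpha_n}.$$

Then $\gamma_n\le1$, $K\gamma_n\le\frac12$ and $\gamma_{n+1}\le\gamma_n\le2\gamma_{n+1}$.

Write $\Lambda_i=\Lambda_{C_i}$. We say that $y\in H$ has property $(\mathrm P_n)$ if there is $a\in H$ with $\|a-m\|<\rho$ such that

$$\begin{aligned}\Lambda_i(y_i,a_i)&>b_i^2-\gamma_n\delta^2/4&&\text{for }i\in O,\\ \Lambda_2(y_2,a_2)&>(1+3\gamma_n)b_2^2&&\text{in situation (II)},\\ a_2&=y_2&&\text{in situation (III)}.\end{aligned}$$

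For $0<\gamma\le\gamma_0$, put

$$\kappa=K\gamma,\qquad\hat e^j=\bigl((1+\kappa)e_1^j,\ e_2^j\bigr).$$

This sequence is weakly null and flat for $C$. In Steps 2 and 3, limits are taken as $j\to\infty$.

*Step 2. Suppose that $\gamma_n\le\gamma\le\min\{2\gamma_n,\gamma_0\}$, that $\|\bar x-m\|\le(1-\gamma/2)\rho$, and that $x^j=\bar x+\hat e^j+o(1)$. Then $y^j=Ux^j$ has property $(\mathrm P_n)$ for large $j$. Moreover,*

$$\liminf_j\|y_i^j-v\|\ge b_i/2\quad\text{for every active }i\text{ and every }v\in H_i. \tag{4.9}$$

Put $w^j=A_1e_1^j$. Since $A_2e_2^j=w^j+o(1)$, we have

$$y^j=U\bar x+\hat e^j-\lambda\kappa\,(A_1^*w^j,\,-A_2^*w^j)+o(1). \tag{4.10}$$

Apply Lemma 2.4(b) to $\hat e^j$ in each block. We obtain points $a^j=y^j-\hat e^j+o(1)$ with

$$\begin{aligned}\Lambda_1(y_1^j,a_1^j)&\to(1+\kappa)^2b_1^2-2\lambda\kappa(1+\kappa)\omega^2,\\ \Lambda_2(y_2^j,a_2^j)&\to b_2^2+2\lambda\kappa\omega^2.\end{aligned}$$

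We have $\lambda\omega^2\le2b_1^2$ and $\kappa\le\frac12$. By (4.8), the first limit is at least

$$b_1^2-12K\gamma_nb^2>b_1^2-\gamma_n\delta^2/4.$$

The second limit equals $b_2^2$ in situation (I) and $(1+4\gamma)b_2^2$ in situation (II). In situation (III), the construction gives $a_2^j=y_2^j$. Finally, (4.1), (4.8) and (4.10) give

$$\limsup_j\|a^j-m\|\le(1-\gamma/2)\rho+2K\gamma b<\rho.$$

This proves $(\mathrm P_n)$ for large $j$.

For fixed $v$ in the appropriate space, (4.10) also gives

$$\langle y_1^j-v,e_1^j\rangle\to(1+\kappa)b_1^2-\lambda\kappa\omega^2\ge b_1^2/2,\qquad\langle y_2^j-v,e_2^j\rangle\to b_2^2+\lambda\kappa\omega^2.$$

These limits imply (4.9).

*Step 3. One iteration.*

Let $y$ have property $(\mathrm P_n)$, with associated point $a$, and take $\gamma=\gamma_n$. Put $\bar a=a$ in situations (I) and (II), and $\bar a=(a_1,P_{C_2}a_2)$ in situation (III). In each situation, $\|\bar a-m\|<\rho$.

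Apply Lemma 2.4(b) in each block to $-(1+\gamma)\hat e^j$. We obtain points

$$z^j=\bar a-\gamma g+(1+\gamma)\hat e^j+o(1),\qquad\Lambda_i(\bar a_i-\gamma g_i,z_i^j)\to-(1+\gamma)^2\lim_j\|\hat e_i^j\|^2.$$

For $i\in O$, it follows from (2.5), Lemma 2.4(a) and (4.8) that

$$\begin{aligned}\liminf_j\Lambda_i(y_i,z_i^j)&\ge b_i^2-\frac{\gamma\delta^2}4+\frac{\gamma\delta^2}2-(1+\gamma)^2(1+K\gamma)^2b_i^2\\ &\ge\gamma\Bigl(\frac{\delta^2}4-4(1+K)^2b^2\Bigr)>0.\end{aligned}$$

In situation (II), we have $g_2=0$, and hence

$$\liminf_j\Lambda_2(y_2,z_2^j)>(1+3\gamma)b_2^2-(1+\gamma)^2b_2^2\ge0.$$

In situation (III), we have $z_2^j=P_{C_2}y_2$. For each active $i$, the weak convergence of $\hat e^j$ to $0$ gives $\liminf_j\|y_i-z_i^j\|\ge b_i$.

Now

$$x^j:=\alpha_nu+(1-\alpha_n)z^j=m+(1-\alpha_n)(\bar a-m)+\hat e^j+o(1).$$

Since $\alpha_n\ge\gamma/2$, Step 2 shows that $Ux^j$ has property $(\mathrm P_{n+1})$ for large $j$ and satisfies (4.9).

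*Step 4. Construction of the mappings.*

Step 2, with $\bar x=m$ and $\gamma=\gamma_0$, provides $x_0$ such that $Ux_0$ has property $(\mathrm P_0)$. Apply Step 3 repeatedly, choosing $j$ large each time. We obtain sequences with

$$y_n=Ux_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)z_n.$$

For each active $i$, their components satisfy

$$\Lambda_i(y_{i,n},z_{i,n})\ge0,\qquad\|y_{i,n}-z_{i,n}\|\ge b_i/2,\qquad\|y_{i,n}-y_{i,k}\|\ge b_i/4\quad(k\ne n).$$

In situation (III), we also have $z_{2,n}=P_{C_2}y_{2,n}$. Thus $\|z_n\|\le\|y_n\|\le\|x_n\|$, and all three sequences are bounded.

For each active $i$, Lemma 2.5(b) gives a regular $T_i$ with $\mathrm{Fix}(T_i)=C_i$ and $T_iy_{i,n}=z_{i,n}$. In situation (III), take $T_2=P_{C_2}$. Then $\{x_n\}$ satisfies (4.7). It has no strongly convergent subsequence, because the points $Ux_n$ are uniformly separated. □

**Corollary 4.4** *The equivalent statements of Theorem 4.3 hold if*

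$$\bigl(\operatorname{span}(C_1-C_1)\times\operatorname{span}(C_2-C_2)\bigr)+\operatorname{ran}G^*=H_1\times H_2. \tag{4.11}$$

*Condition (4.11) is also necessary in each of the following cases:*

(i) *$H_1$ and $H_2$ are finite-dimensional;*

(ii) *neither constraint is redundant, that is, $\ker G$ meets both $(H_1\setminus C_1)\times C_2$ and $C_1\times(H_2\setminus C_2)$.*

*Proof* Condition (4.11) says that $Z=H$. Then both indices are damped, so (G1) and (G2) hold. In case (i), condition (G1) implies $Z=H$. In case (ii), condition (G2) forces both indices to be damped, and again $Z=H$. □

*Remark 4.5* Condition (4.11) is not necessary in general. For example, take $H_2=\{0\}$, $C_1=\{0\}$ and an injective $A_1$ with nonclosed range. Then (G1) and (G2) hold, but $Z\ne H$.

Note also that Theorem 4.3 concerns all admissible sequences together. Unlike Theorem 3.2, it does not give a classification for each fixed sequence.

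## 5 Applications

### 5.1 Split equality null point and optimization problems

The algorithms in [9, Sect. 5] have the form (4.2), where $S$ is a product of two firmly nonexpansive mappings. By Theorem 4.2, conditions (G1) and (G2) allow $\beta_n=0$ in each of them. We state the result for null points.

**Theorem 5.1** *In the setting of Sect. 4, assume (G1) and (G2), and let $T$ be as in Theorem 4.2. Let $\mathcal M_i$ be maximal monotone on $H_i$, and suppose that*

$$\Omega=\Gamma\cap\bigl(\mathcal M_1^{-1}(0)\times\mathcal M_2^{-1}(0)\bigr)\ne\emptyset.$$

*For $r>0$, put $S=(I+r\mathcal M_1)^{-1}\times(I+r\mathcal M_2)^{-1}$. Then, for every admissible $\{\alpha_n\}$ and every $x_0$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)TS(I-\lambda G^*G)x_n$$

*converges strongly to $p_\Omega$.*

*Proof* Each resolvent is firmly nonexpansive and has fixed point set $\mathcal M_i^{-1}(0)$; see [12]. Apply Theorem 4.2. □

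Taking $\mathcal M_i=\partial g_i$, where $g_i$ is proper, convex and lower semicontinuous, gives the corresponding result for split equality optimization problems.

### 5.2 Split common fixed point problems

Take $H_3=H_2$, $A_2=I$ and $A_1=A$. The problem is then to find $x\in C_1$ with $Ax\in C_2$. Put $V_i=\operatorname{span}(C_i-C_i)$.

**Theorem 5.2** *Suppose that $C_1$ and $A^{-1}(C_2)$ intersect and that neither contains the other. Then the equivalent statements of Theorem 4.3 hold if and only if*

$$V_1+A^*V_2=H_1.$$

*Proof* We have

$$Z=\{(v_1+A^*w,\ v_2-w):v_i\in V_i,\ w\in H_2\}.$$

This is the preimage of $V_1+A^*V_2$ under the surjection $(h_1,h_2)\mapsto h_1+A^*h_2$. The result follows from Corollary 4.4(ii). □

For example, let $C_1$ and $C_2$ be complementary two-dimensional subspaces of $\mathbb R^4$. By Theorem 3.2, each of them admits a divergent unaveraged iteration for every admissible sequence. After they are coupled with $A=I$, the unaveraged method converges for all admissible sequences and all demiclosed quasi-nonexpansive mappings with these fixed point sets.

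### 5.3 Pointwise constraints

Let $H=L^2(0,1)$ and $\psi\in H$. The obstacle set $C=\{x:x\ge\psi\text{ a.e.}\}$ has empty interior. Its affine hull is $H$, since every function in $H$ is a difference of two nonnegative ones. By Theorem 3.1, no averaging is needed for any demiclosed quasi-nonexpansive mapping with this fixed point set.

In contrast, the affine hull of $\{x:0\le x\le1\text{ a.e.}\}$ is $L^\infty(0,1)$, a proper dense subspace of $H$. By Theorem 3.2, for every admissible sequence there is a regular mapping with this fixed point set for which (1.1) has an orbit that does not converge strongly.
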